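# Hermite Term Structures without Dynamic Arbitrage

Claude

*Autonomous unpublished manuscript*

JEL classification: C14, C58, G12, G13

**Abstract**

Hermite expansions of the state-price density give closed-form option prices and are refitted date by date. This paper asks when such surfaces can be the exact prices of one arbitrage-free market at all dates and maturities. For the Black-Scholes-centered sieve of Vogt (2014), the only such market is Black-Scholes itself, however many terms are used. Once location and scale are free, every squared Hermite smile that prices the forward extends to such a market. Among continuous complete markets with squared expansions of bounded degree, today's surface determines the law of the price process, and skewness vanishes at least as fast as the 3/2 power of the remaining variance. Adding a constant to the square removes the skewness limit. For each $H\in(0,3/2)$, a quadratic expansion supports skewness of order $\tau^H$ at all dates, with small amplitude and probability close to one. For Itô semimartingales with positive spot variance, no expansion of bounded degree allows $H\le 0$.

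Key words: dynamic arbitrage, Hermite sieve, rough volatility, Skorokhod embedding, state-price density, term structures, variance risk premium

## 1 Introduction

A polynomial times a normal density is a convenient model for risk-neutral log returns, because it prices European options in closed form. Vogt (2014) builds a nonparametric estimator of the whole option surface on this model. He squares a polynomial in return and maturity, centers the result at Black-Scholes, and refits it each month to obtain a time series of variance swap term structures. Every fitted price curve is increasing and convex in strike.

Economic theory asks for more than convexity. Prices at different maturities and dates should be conditional expectations under a single martingale measure. Fixed income research shows that a good cross-sectional family can fail this requirement: Filipović (1999) proves that no nontrivial Itô model is consistent with Nelson-Siegel curves. This paper studies how far Hermite expansions can be improved from convexity in strike to full absence of arbitrage.

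There are three main results. First, the centered sieve cannot be improved in this way. If it describes a market exactly at every date, then that market is Black-Scholes. This holds in any filtration, even when jumps are allowed and the centering volatility and number of terms are chosen anew each date (Propositions 1 and 2).

Second, the obstacle disappears when location and scale are free. Any squared Hermite smile that prices the forward extends to a continuous, complete market whose state-price densities are exactly squared Hermite at every date and maturity. The initial variance swap curve can be prescribed as well (Proposition 3). Conversely, in a continuous complete market with squared expansions of bounded degree, the polynomial attached to each expiry never changes, apart from normalization. Today's surface then determines the dynamics, and skewness is $O(\tau^{3/2})$ near expiry if variance swap rates stay bounded (Proposition 4). By comparison, diffusive volatility with leverage gives order $\tau^{1/2}$, and rough volatility gives $\tau^H$ with $H<1/2$ (El Euch et al. 2019).

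Third, this limit is caused by squaring. For every $H\in(0,3/2)$, I construct a continuous complete market in which the polynomial is always a squared linear function plus a constant. With probability arbitrarily close to one, skewness is close to a small negative multiple of $\tau^H$ at all dates and maturities (Proposition 5). The power law of rough volatility is thus compatible with elementary option prices. The lower end of the range is sharp: an Itô semimartingale with expansions of bounded degree cannot jump, and its skewness vanishes at the short end where spot variance is positive (Proposition 6).

These results draw on several literatures. Expansions around Black-Scholes go back to Jarrow and Rudd (1982), and the squared form is due to Gallant and Nychka (1987) and León et al. (2009). Chateau and Dufresne (2017) study Gram-Charlier processes in discrete time. The consistency question follows Björk and Christensen (1999); see also Rogers and Tehranchi (2010). Wiese et al. (2026) give arbitrage-free dynamics for a different family of surfaces, and Azzone and Torricelli (2025) obtain explicit prices from additive processes. The closest constructions concern a single terminal date. Brody et al. (2008), Filipović et al. (2012) and Eldan (2016) update a terminal density by Gaussian factors, which preserves a polynomial factor for that date but does not prescribe the densities at earlier expiries. For each expiry, my stopping time in Proposition 3 is Eldan's, adapted to geometric Brownian motion. Ordering embeddings to obtain a martingale is an idea used by Madan and Yor (2002). Proposition 5 combines a reweighting as in Baudoin (2002) with the power kernel of Bayer et al. (2016). To my knowledge, the constructions for all expiries at once and the rigidity results are new.

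## 2 Main Idea

Fix a horizon $\bar T$ and a filtration satisfying the usual conditions, with $\mathcal F_0$ trivial. Interest rates and dividends are zero. A *market* is a positive càdlàg $\mathbb Q$-martingale $S=e^X$ on $[0,\bar T]$ with $S_0=1$, in which options are priced by conditional expectation. It is *complete* if every martingale is a constant plus a stochastic integral with respect to $S$.

Let $\mu_{t,T}$ be the law of $X_T$ given $\mathcal F_t$, and write $\tau=T-t$. The two term structures of interest are the synthetic variance swap (Carr and Wu 2009),
$$SVS_t(\tau)=-\frac2\tau\,\mathbb E_t[X_T-X_t],$$
and the skewness $\mathrm{Skew}_t(\tau)$ of $\mu_{t,T}$ (Bakshi et al. 2003).

Write $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$, and $Z$ for a standard normal variable. Let $\mathcal H_N$ be the set of laws with density
$$q(x)\,\phi_v(x-m),\qquad m\in\mathbb R,\quad v>0,\tag{2.1}$$
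where $q\ge0$ is a polynomial of degree at most $N$. Option prices under any such law are finite combinations of polynomials, exponentials and the normal distribution function (Vogt 2014, proof of Proposition 1).

**Definition 2.1.** A market is a *Hermite market* of degree $N$ if $\mu_{t,T}\in\mathcal H_N$ almost surely for all $t<T\le\bar T$. It is a *square market* if, in addition, $q$ is always the square of a real polynomial.

The constructions work in business time. Let $B$ be a Brownian motion with augmented filtration $(\mathcal G_s)$, and put $W_s=B_s-s/2$. Each expiry $T$ receives a variance budget, which is spent at a rate that depends on the path of $W$ and runs out at a stopping time $\theta_T$. The rate is chosen so that the conditional law of $W_{\theta_T}$ always has the form (2.1).

If the budgets run out in the order of their expiries, then $X_T=W_{\theta_T}$ defines a Hermite market. With one fixed polynomial, all budgets solve the same scalar differential equation and cannot cross. With a moving polynomial, their order is the main thing to prove.

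## 3 The Centered Sieve

The centered sieve specifies the log return over horizon $\tau$ as
$$\Delta_\tau=-\frac{\sigma^2\tau}{2}+\sigma\sqrt\tau\,Y,\qquad Y\text{ has density }\ \frac{q(y,\tau)\phi(y)}{\mathbb E\,q(Z,\tau)}.\tag{3.1}$$
Here $\sigma>0$, and $q\ge0$ is a polynomial of degree at most $2K_y$ in $y$ and $2K_\tau$ in $\tau$. The denominator is assumed positive at the maturities considered. Equations (3.8), (3.9) and (3.17) of Vogt (2014) give the case $q=p^2$.

**Proposition 1.** *Suppose that (3.1) prices the forward, $\mathbb Ee^{\Delta_\tau}=1$, at $2K_y+4K_\tau$ distinct positive maturities. Then at every maturity*
$$\mathbb Ee^{\Delta_\tau}=1,\qquad \mathbb Ee^{-\Delta_\tau}=e^{\sigma^2\tau},\qquad SVS(\tau)<2\sigma^2.$$

*Proof.* Appendix B. □

Pricing the forward therefore forces the claim $1/S_T$ to trade at its Black-Scholes price, and no expansion term can correct it. Non-Gaussian surfaces of this kind exist at a single date, for example $q=(y^2-3-\sigma^2\tau/2)^2$. They cannot persist.

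**Proposition 2.** *Suppose that for each $t<\bar T$ the conditional laws of $X_{t+\tau}-X_t$, $0<\tau\le\bar T-t$, have the form (3.1), with $\mathcal F_t$-measurable $\sigma_t$ and $q_t$. The degrees may be random and need not be bounded. Then $S$ is a geometric Brownian motion with constant volatility $\sigma_0$.*

*Proof.* Appendix B. □

**Remark 3.1.** These results concern exact restrictions and do not bound approximation errors. They do not contradict Vogt's estimation theory, which does not impose the martingale restriction.

## 4 Expansions with Free Location and Scale

### 4.1 A Building Block

For a nonzero polynomial $q\ge0$ of degree at most $N$, put
$$h(b,y)=\mathbb E\,q(y+\sqrt b\,Z),\qquad \ell=\log h,\qquad L(a,b,y)=\ell(b,y+a)-\ell(b,y).$$
Subscripts on these functions denote partial derivatives. Take a Gaussian pair with means $(m,y)$, positive variances $(v,b)$ and covariance $a$, where $a^2\le vb$. Reweight its law by $q$ of the second coordinate. The first coordinate then has a law $\nu\in\mathcal H_N$, with density
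$$\frac{h\big(b-a^2/v,\ y+a(x-m)/v\big)}{h(b,y)}\,\phi_v(x-m)\tag{4.1}$$
and moment generating function
$$\Phi(\lambda)=e^{\lambda m+\lambda^2v/2}\,\frac{h(b,y+\lambda a)}{h(b,y)}.$$
Its first three cumulants are
$$m+a\ell_y(b,y),\qquad v+a^2\ell_{yy}(b,y),\qquad a^3\ell_{yyy}(b,y).\tag{4.2}$$

**Lemma 4.1.** *Let $\theta$ be a bounded $(\mathcal G_s)$-stopping time. On $[0,\theta)$, let $(m,v,y,a,b)$ be continuous semimartingales with values as above, and let $k$ be locally bounded and predictable. Suppose that $D=1+kL_y(a,b,y)$ is bounded away from zero, that $v_s\to0$ as $s\uparrow\theta$, and that*
$$\begin{gathered}W=m+\tfrac12v+L(a,b,y),\\ dv=-D^{-2}ds,\qquad dy=k\,dm,\qquad da=k\,dv,\qquad db=k^2dv.\end{gathered}\tag{4.3}$$
*Then for every stopping time $\theta'<\theta$, the law of $W_\theta$ given $\mathcal G_{\theta'}$ is $\nu_{\theta'}$.*

*Proof.* Appendix A. □

### 4.2 Squared Expansions

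Take $k=1$, $y=m$ and $a=b=v$. The density (4.1) becomes proportional to $q(x)\phi_v(x-m)$, and its log forward is $F(v,m)=m+v/2+L(v,v,m)$. By (4.2),
$$F_m(v,m)=\frac1v\int_m^{m+v}\big[1+v\,\ell_{yy}(v,z)\big]\,dz$$
is an average of variances of laws in $\mathcal H_N$, each divided by $v$. Lemma A.1 places it between two positive constants $c$ and $C$. Hence $F(v,\cdot)$ is a diffeomorphism of $\mathbb R$, and
$$A\big(v,F(v,m)\big)=F_m(v,m)^{-2}$$
defines a smooth function $A:(0,\infty)\times\mathbb R\to[C^{-2},c^{-2}]$. The system (4.3) reduces to
$$\dot v_s=-A(v_s,W_s).\tag{4.4}$$

**Proposition 3.** *Let $\mu^*$ be a law with density $p(x)^2\phi_{v^*}(x-m^*)$, where $p$ is a real polynomial and $\int e^x\,d\mu^*=1$. Let $\Theta$ be continuous and strictly increasing on $[0,\bar T]$, with $\Theta(0)=0$ and $\Theta(T^*)=-2\int x\,d\mu^*$ for some $T^*$. There is a continuous complete square market with*
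$$\mu_{0,T^*}=\mu^*,\qquad T\cdot SVS_0(T)=\Theta(T)\quad\text{for all }T,$$
*in which every $\mu_{t,T}$ has density proportional to $p(x)^2\phi_{v_{t,T}}(x-m_{t,T})$.*

*Proof.* Appendix B. □

The next result shows that (4.4) is the only possible law of motion in this class, although the polynomial may depend on the expiry.

**Proposition 4.** *Consider a continuous complete square market of any fixed degree. Let $p_T^2$ be the polynomial of $\mu_{0,T}$, and let $A_T$ be the associated function $A$.*

*(i) For each $T$, almost surely, $\mu_{t,T}$ has density proportional to $p_T(x)^2\phi_{v_t}(x-m_t)$ for all $t<T$, where $dv_t=-A_T(v_t,X_t)\,d\langle X\rangle_t$.*

*(ii) The date-0 option surface determines the law of the process $S$.*

*(iii) For each $T$, almost surely,*
$$\lim_{t\uparrow T}\ \frac{\mathrm{Skew}_t(\tau)}{[\tau\,SVS_t(\tau)]^{3/2}}=(\log p_T^2)'''(X_T),$$
*and the limit is finite.*

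*Proof.* Appendix B. □

**Remark 4.2.** The order $\tau^{3/2}$ is attained. In the construction for Proposition 3, take $p$ nonconstant with no real zeros, and give expiry $T$ the initial budget $\sigma^2T$. Then $A$ is smooth up to $v=0$, so Gronwall's inequality gives $v_{t,T}\asymp T-t$ on each path. The limit in (iii) is almost surely nonzero, because $(\log p^2)'''$ is a nonzero rational function.

### 4.3 Adding a Constant to the Square

For technical reasons, the formal sieve in Appendix A of Vogt (2014) adds a Gaussian floor, which replaces $p^2$ at each maturity by $p^2$ plus a constant. He intends that constant to be negligible. When it is not, the skewness limit of Proposition 4 no longer holds.

**Proposition 5.** *Let $H\in(0,3/2)$, $\sigma>0$ and $\eta\in(0,1)$. For every sufficiently small $\beta>0$ there is a continuous complete Hermite market of degree two with the following properties.*

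*(i) In every $\mu_{t,T}$, the polynomial is the square of a linear function plus a positive constant.*

*(ii) $\langle X\rangle$ is absolutely continuous, with derivative between $(1-\eta)\sigma^2$ and $(1+\eta)\sigma^2$.*

*(iii) With probability at least $1-\eta$, simultaneously for all $0\le t<t+\tau\le\bar T$,*
$$(1-\eta)\,\beta\tau^H\le-\mathrm{Skew}_t(\tau)\le(1+\eta)\,\beta\tau^H.$$

*Proof.* Appendix B. □

Option prices are in closed form with probability one, since the exceptional event affects only (iii). No increase in the degree extends the result to $H\le0$. Recall that an Itô semimartingale is one whose characteristics are absolutely continuous in time.

**Proposition 6.** *In a Hermite market of any fixed degree, suppose that $X$ is an Itô semimartingale. Then $X$ is continuous. If $V_t=d\langle X\rangle_t/dt$, then $\mathrm{Skew}_t(\tau)\to0$ as $\tau\downarrow0$, in $dt\otimes d\mathbb Q$-measure on $\{V_t>0\}$.*

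*Proof.* Appendix B. □

## 5 Application: The Term Structure of Variance Risk Premia

Vogt (2014) finds that variance risk premia are concentrated at short maturities. The preceding results show which premia his pricing formulas can generate when read as exact models. For an objective measure $\mathbb P\sim\mathbb Q$, define the continuously sampled premium
$$VRP_t(\tau)=\tau^{-1}\big(\mathbb E^{\mathbb P}_t-\mathbb E^{\mathbb Q}_t\big)\big([X]_{t+\tau}-[X]_t\big).$$

Under Proposition 2, quadratic variation is deterministic. The premium is therefore zero at all dates and maturities, for every $\mathbb P$.

Under Proposition 3 with nonconstant $p$, the bounded variable $\langle X\rangle_T=\theta_T$ is not constant, since otherwise $X_T=W_{\theta_T}$ would be Gaussian. Taking $d\mathbb P/d\mathbb Q\propto e^{-\theta_T}$ gives $VRP_0(T)<0$.

Under Proposition 6 with bounded $V$, the averages $\tau^{-1}\int_t^{t+\tau}V_s\,ds$ converge to $V_t$ in both $L^1(dt\otimes d\mathbb P)$ and $L^1(dt\otimes d\mathbb Q)$. Hence $VRP_t(\tau)\to0$ in measure as $\tau\downarrow0$. Such a market can carry a premium at positive horizons, but no instantaneous premium.

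## 6 Conclusion

The centered sieve is dynamically consistent only with Black-Scholes. Freeing location and scale lets any squared Hermite smile that prices the forward belong to an arbitrage-free market. In continuous complete markets of bounded degree, squaring then fixes the dynamics and forces fast decay of skewness, while one added constant permits every exponent in $(0,3/2)$.

Three questions remain open. Proposition 3 matches one smile and the variance swap curve, and I have not characterized the full surfaces that can be matched. Proposition 4 does not cover incomplete markets. Finally, Proposition 5 is proved only for small amplitudes, and its empirical fit has not been examined.

## A Preliminary Results

Throughout, $g(x)=\min(x^4,1)$.

**Lemma A.1.** *There are constants $0<c<C$, depending only on $N$, with the following properties. Let $\Delta$ have density (2.1), and put $\rho=|m|+\sqrt v$.*

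*(i) $Y=(\Delta-m)/\sqrt v$ has density at most $C(1+|y|)^N\phi(y)$, and $cv\le\operatorname{Var}\Delta\le Cv$.*

*(ii) $\mathbb E\Delta^4\le C\rho^4$, $\ \mathbb Q(|\Delta|\ge c\rho)\ge\frac12$, and $\mathbb Eg(\Delta)\le C[\mathbb E\min(\Delta^2,1)]^2$.*

*(iii) If laws in $\mathcal H_N$ converge weakly, then all their moments converge. Either the limit is a point mass at some $x$ and $(m_n,v_n)\to(x,0)$, or it lies in $\mathcal H_N$ and $(m_n,v_n,q_n)$ converges to its parameters. In the second case, a limit of squares is a square.*

*Proof.* The polynomials $\tilde q\ge0$ of degree at most $N$ with $\int\tilde q\,\phi=1$ form a compact set. The variance of $\tilde q\phi$ is continuous and positive on this set. This gives (i) and the first part of (ii).

Suppose $|\Delta|<c\rho$ with $c\le1/4$, and let $M\ge1$. If $|m|>M\sqrt v$, then $|Y|>M/2$. Otherwise $Y$ lies in a fixed interval of length at most $2c(1+M)$. By (i), choosing $M$ large and then $c$ small makes either probability at most $1/2$. The last part of (ii) follows from
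$$\mathbb Eg(\Delta)\le\min(C\rho^4,1),\qquad \mathbb E\min(\Delta^2,1)\ge\tfrac12\min(c^2\rho^2,1).$$

In (iii), tightness and (ii) bound $\rho_n$, and (i) then gives convergence of moments. Every subsequence has a further one along which $(m_n,v_n,\tilde q_n)$ converges. The representation (2.1) is unique, because a ratio of two different normal densities is not rational. This identifies the limits. Finally, if $p_n^2$ converges, then $p_n$ is bounded and has a convergent subsequence. □

**Lemma A.2.** *If $\tau^{-1}\int_0^{\bar T-\tau}\mathbb Eg(X_{t+\tau}-X_t)\,dt\to0$ as $\tau\downarrow0$, then $X$ almost surely has no jumps in $(0,\bar T)$.*

*Proof.* If a path jumps at $r\in(0,\bar T)$, then $\tau^{-1}\int_{r-\tau}^rg(X_{t+\tau}-X_t)\,dt\to g(X_r-X_{r-})>0$. Apply Fatou's lemma. □

**Proof of Lemma 4.1.** The processes $v,a,b$ have finite variation. Taking quadratic variations in the first equation of (4.3) gives $ds=D^2d\langle m\rangle$, so $d\langle m\rangle=-dv$.

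For complex $\lambda$, let $U^\lambda=e^{\lambda m+\lambda^2v/2}h(b,y+\lambda a)$. Since $h_b=h_{yy}/2$, both $dv$ and $d\langle m\rangle$ enter Itô's formula for $U^\lambda$ with the coefficient
$$e^{\lambda m+\lambda^2v/2}\big(\tfrac12\lambda^2h+\lambda kh_y+\tfrac12k^2h_{yy}\big).$$
These terms cancel, leaving $dU^\lambda=u^\lambda dm$ with $u^\lambda=e^{\lambda m+\lambda^2v/2}(\lambda h+kh_y)$. For $\Phi(\lambda)=U^\lambda/U^0$, this yields
$$d\Phi(\lambda)=\frac{u^\lambda U^0-U^\lambda u^0}{(U^0)^2}\,d\tilde m,\qquad d\tilde m=dm-\frac{u^0}{U^0}\,d\langle m\rangle.$$
At $\lambda=1$, the left side is $de^W=e^WdB$ and the coefficient on the right is $e^WD$. Hence $d\tilde m=dB/D$, and every $\Phi(\lambda)$ is a local martingale on $[0,\theta)$.

As $s\uparrow\theta$, Lemma A.1(i) and $v_s\to0$ give $W_s-m_s=\log\Phi_s(1)-m_s\to0$. Thus $\nu_s$ converges to the point mass at $W_\theta$. For real $\xi$, the process $\Phi(i\xi)$ is therefore a bounded martingale with terminal value $e^{i\xi W_\theta}$. Optional stopping completes the proof. □

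**Lemma A.3.** *Suppose Lemma 4.1 applies to a stopping time $\theta_T$ for each $T\in(0,\bar T]$, with laws $\nu^T_s$. Set $\theta_0=0$, and suppose $T\mapsto\theta_T$ is almost surely continuous and strictly increasing. Then $X_t=W_{\theta_t}$ and $\mathcal F_t=\mathcal G_{\theta_t}$ define a continuous complete market with $\langle X\rangle_t=\theta_t$ and $\mu_{t,T}=\nu^T_{\theta_t}$.*

*Proof.* The stopping times are bounded, so $S$ is a martingale. Every $(\mathcal G_s)$-martingale is a constant plus an integral with respect to $e^W$. Continuous time changes preserve stochastic integrals and brackets (Revuz and Yor 1999, Section V.1), which gives completeness and $\langle X\rangle=\theta$. The last claim is Lemma 4.1 with $\theta'=\theta_t$. □

## B Derivation of Main Results

### B.1 The Centered Sieve

**Proof of Proposition 1.** Put $u=\sigma\sqrt\tau$ and $G(z,\tau)=\mathbb E\,q(Z+z,\tau)$. Completing the square gives
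$$\mathbb Ee^{\lambda\Delta_\tau}=e^{(\lambda^2-\lambda)u^2/2}\,\frac{G(\lambda u,\tau)}{G(0,\tau)}.$$
The polynomial $u\mapsto G(u,u^2/\sigma^2)-G(0,u^2/\sigma^2)$ has degree at most $2K_y+4K_\tau$. It vanishes at that many positive points and at zero, so it vanishes identically. Evaluating it at $u$ and $-u$ gives the two equalities. Strict Jensen's inequality then gives $-\mathbb E\Delta_\tau<\sigma^2\tau$. □

**Proof of Proposition 2.**

*Step 1: $\sigma_t$ is constant.* The argument is the one that prevents a flat yield curve from moving (Ingersoll et al. 1978). For fixed $t$, the forward is almost surely priced at all rational maturities, so Proposition 1 gives $\mathbb E_t[S_{t+\tau}^{-1}]=S_t^{-1}e^{\sigma_t^2\tau}$. Comparing with date 0,
$$\mathbb E\big[S_t^{-1}e^{\sigma_t^2\tau}\big]=e^{\sigma_0^2(t+\tau)},\qquad 0\le\tau\le\bar T-t.$$
For $\tau=(\bar T-t)/2$, expanding the square shows that $\mathbb E[S_t^{-1}(e^{\sigma_t^2\tau}-e^{\sigma_0^2\tau})^2]=0$. Hence $\sigma_t=\sigma_0$, and $e^{-\sigma_0^2t}/S_t$ is a martingale.

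*Step 2: $X$ is continuous.* Let $\Delta=X_{t+\tau}-X_t$. Since $g(x)\le e^x+e^{-x}-2$,
$$\mathbb E_tg(\Delta)\le e^{\sigma_0^2\tau}-1.$$
Lemma A.1(ii) also gives $\mathbb E_tg(\Delta)\le C_t\tau^2$, where $C_t<\infty$ depends on the degree of $q_t$ but not on $\tau$. Dominated convergence, first under $\mathbb Q$ and then in $t$, verifies the hypothesis of Lemma A.2. The displayed bound also excludes a jump at $\bar T$.

*Step 3: Identification.* By Itô's formula, $X+\langle X\rangle/2$ and $-X+\langle X\rangle/2-\sigma_0^2t$ are local martingales. Their sum is continuous and of finite variation, so $\langle X\rangle_t=\sigma_0^2t$. Lévy's characterization gives the result. □

### B.2 Square Markets

**Proof of Proposition 3.** Take $q=p^2$. For each path of $W$, let $v^w$ solve (4.4) from $v_0^w=w>0$, and let $\theta(w)$ be the time at which it reaches zero. Then $c^2w\le\theta(w)\le C^2w$. Define $m$ by $F(v,m)=W$. Lemma 4.1 applies.

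*Step 1: $\theta$ is continuous.* Given a small $\delta>0$, choose $s$ with $v^w_s=\delta$. For $w'$ near $w$, continuous dependence gives $0<v^{w'}_s<2\delta$. Both $\theta(w)$ and $\theta(w')$ then lie in $[s,s+2C^2\delta]$.

*Step 2: $\theta$ is strictly increasing.* Solutions do not cross in $\{v>0\}$, so $\theta$ is nondecreasing. Fix rationals $w<w'$. Since $W_{\theta(w)}$ has a density, $q(W_{\theta(w)})>0$ almost surely. Near any point $(0,x)$ with $q(x)>0$, the function $F$ extends smoothly across $v=0$, with $F(0,m)=m$. Thus $A$ is Lipschitz there, and distinct solutions cannot reach that point together. Hence $\theta(w)<\theta(w')$ almost surely, for all rational pairs at once.

*Step 3: Calibration.* The map $w\mapsto\mathbb E\theta(w)$ is a continuous increasing bijection of $(0,\infty)$. Choose $w(T)$ with $\mathbb E\theta(w(T))=\Theta(T)$, and apply Lemma A.3 to $\theta_T=\theta(w(T))$. Then
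$$T\cdot SVS_0(T)=-2\,\mathbb EW_{\theta_T}=\mathbb E\theta_T=\Theta(T).$$
Since $F(v^*,m^*)=0$, the variable $W_{\theta(v^*)}$ has law $\mu^*$. Therefore $\mathbb E\theta(v^*)=\Theta(T^*)$, so $w(T^*)=v^*$ and $\mu_{0,T^*}=\mu^*$. □

**Proof of Proposition 4.** Fix $T$ and write $\mu_t=\mu_{t,T}$.

*Step 1: Regularity.* Every martingale is continuous. Using a countable dense set of test functions, and $\sup_t\mathbb E_tX_T^2<\infty$ for tightness, choose a weakly continuous version of $(\mu_t)_{t\le T}$. By Lemma A.1(iii), each $\mu_t$ is either a squared Hermite law or a point mass. Its variance is a continuous nonnegative supermartingale, so it stays at zero once it gets there. It is positive at all rational $t<T$, and hence on $[0,T)$.

The parameters $(m_t,v_t,q_t)$ are therefore continuous on $[0,T)$, and
$$(m_t,v_t)\to(X_T,0)\qquad\text{as }t\uparrow T.\tag{B.1}$$
The density $f_t(x)$ is a local martingale on $[0,T)$ for each $x$. To see this, stop the parameters in a compact set and let $\delta\to0$ in the bounded martingales $\mu_t([x,x+\delta])/\delta$.

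*Step 2: Local coordinates.* Let $d_t$ be the number of distinct complex zeros of $q_t$. By Hurwitz's theorem, it is lower semicontinuous in $t$. Let $d$ be the largest value that it attains on $[0,T)$ with positive probability. Almost surely, $O=\{t<T:d_t=d\}$ is open in $[0,T)$.

At a point of $O$, surround the zeros by $d$ small disjoint discs. At nearby times, each disc contains zeros of the same total multiplicity. Since $d$ is maximal, each contains exactly one distinct zero and there are no others. Locally on $O$, therefore,
$$f_t(x)=\exp\big(e_{0,t}+e_{1,t}x-\tfrac12e_{2,t}x^2\big)\prod_{j=1}^d(x-z_{j,t})^{n_j},$$
with continuous parameters $\vartheta=(e_0,e_1,e_2,z_1,\dots,z_d)$ and fixed multiplicities. Because $q_t$ is a square, every $n_j\ge2$.

A nontrivial linear combination of $1,x,x^2$ and the functions $1/(x-z_j)$ has at most $d+2$ zeros. Thus, for any $d+3$ distinct points $x_i$ where $f\ne0$, the map $\vartheta\mapsto(f(x_i))_i$ has a local holomorphic inverse. Using rational starting times, rational $x_i$ and countably many neighborhoods, cover $O$ by countably many stochastic intervals on which such an inverse applies. On each of them, $\vartheta$ is a continuous semimartingale by Step 1.

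*Step 3: The zeros do not move.* On one such interval, let $\vartheta^{\rm fv}$ be the finite variation part of $\vartheta$. Write $\psi_i$ and $\psi_{ij}$ for the derivatives of $\log f(x)$ in $\vartheta$, which are rational in $x$. With complex bilinear brackets, Itô's formula and Step 1 give
$$\sum_i\psi_i\,d\vartheta_i^{\rm fv}+\frac12\sum_{i,j}(\psi_{ij}+\psi_i\psi_j)\,d\langle\vartheta_i,\vartheta_j\rangle=0.\tag{B.2}$$
Take densities with respect to a measure dominating all these differentials. At almost every time, (B.2) holds at all rational $x$ with $f_t(x)\neq0$, and hence as an identity of rational functions.

The coefficient of $(x-z_j)^{-2}$ is $\frac12n_j(n_j-1)\,d\langle z_j,z_j\rangle$, so $\langle z_j,z_j\rangle=0$. By completeness, the martingale part of $z_j$ is $\int\chi\,dS$ for a complex process $\chi$. Then $\chi^2d\langle S\rangle=0$, so this martingale part vanishes. All brackets involving $z_j$ are now zero, and the residue of (B.2) at $z_j$ is $-n_j\,dz_j$. Hence $z_j$ is constant.

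The zeros are thus constant on each component of $O$. By continuity they remain zeros at any endpoint of that component in $[0,T)$, so such endpoints belong to $O$. Consequently $O$ is either empty or all of $[0,T)$. It is nonempty with positive probability and $d_0$ is deterministic, so $d_0=d$. Hence $O=[0,T)$ almost surely, and $q_t\propto p_T^2$.

*Step 4: The law of motion.* What remains of (B.2) is a polynomial identity. Its $x^4$ coefficient gives $\langle e_2\rangle=0$, and its $x^2$ coefficient then gives $de_2=d\langle e_1\rangle$. Since $v=1/e_2$ and $m=e_1/e_2$, it follows that $d\langle m\rangle=v^2de_2=-dv$. The martingale property says that $X_t=F(v_t,m_t)$, so $d\langle X\rangle=-F_m^2\,dv$. This proves (i).

By the Dambis-Dubins-Schwarz theorem, $X_t=W_{\langle X\rangle_t}$, possibly on an extended space. By (i) and (B.1), $\langle X\rangle_T$ is the time at which the solution of $\dot v=-A_T(v,W)$ started from $v_0$ reaches zero. This functional of $W$ depends only on $\mu_{0,T}$, and the same $W$ serves every $T$. Date-0 option prices determine each $\mu_{0,T}$, so they determine all finite-dimensional distributions of $X$. This proves (ii).

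*Step 5: Skewness.* Almost surely $p_T(X_T)\ne0$, so $\ell$ is smooth near $(0,X_T)$. By (4.2) and (B.1), the variance is $v+O(v^2)$ and the third cumulant is $v^3[(\log p_T^2)'''(X_T)+o(1)]$. Moreover,
$$\tau\,SVS_t(\tau)=v+2\big[\ell(v,m+v)-\ell(v,m)-v\ell_y(v,m)\big]=v+O(v^2).$$
This proves (iii). □

### B.3 Power-Law Skewness

**Proof of Proposition 5.** Put $\gamma=H/3\in(0,\frac12)$, $\alpha=(1-\gamma)/2$ and $\bar w=\sigma^2\bar T$. Note that $\alpha+\gamma-\frac12=\gamma/2$.

Let $\zeta$ be the first time $s$ at which the $\alpha$-Hölder seminorm of $W$ on $[0,s]$ reaches $R$, capped at $2\bar w$. Since $\alpha<\frac12$, one can choose $R$ with $\mathbb Q(\zeta=2\bar w)\ge1-\eta$. Let $\varepsilon\in(0,1]$ be small. All implied constants below depend only on $(\gamma,R,\bar w)$, and not on $\varepsilon$, the path or the expiry.

Take $q(y)=1+y^2$, so that $\ell(b,y)=\log(1+b+y^2)$. For bounded $a,b\ge0$ and all $y$, differentiation gives
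$$|L|+|L_y|+|L_b|+|L_{yb}|+(1+|y|)|L_{yy}|=O(a),\qquad |L_a|+|L_{ya}|=O(1).\tag{B.3}$$

*Step 1: Construction.* For $w\in(0,\bar w]$, start from $v_0=w$ and $y_0=1$. Up to time $\zeta$, set
$$k=k(v)=\varepsilon v^{\gamma-1/2},\qquad a=\frac{\varepsilon v^{\gamma+1/2}}{\gamma+1/2},\qquad b=\frac{\varepsilon^2v^{2\gamma}}{2\gamma}.$$
If $v_\zeta>0$, mark values at $\zeta$ with a star and afterwards set
$$k=a_*/v_*,\qquad a=kv,\qquad b=b_*-k^2(v_*-v),\qquad y=y_*+k(m-m_*).$$
In both phases $da=k\,dv$ and $db=k^2dv$. The inequality $a^2\le vb$ holds in the first phase because $(\gamma+\frac12)^2\ge2\gamma$, and $b-a^2/v$ is constant in the second. In both phases $ka=O(\varepsilon^2)$, so $D=1+O(\varepsilon^2)$. Take $\varepsilon$ small enough that $D$ and $D^{-2}$ lie in $[\frac12,2]$.

To solve (4.3), put $z=y-km$. The right side of
$$W=m+\tfrac12v+L(a,b,z+km)$$
has derivative $D$ in $m$. The equation therefore determines $m$ as a smooth function of $(v,z,W)$, with $m-W$ bounded. The remaining equations become the pathwise system
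$$\dot v=-D^{-2},\qquad \dot z=-m\dot k,$$
with $z$ reset at $\zeta$ to keep $m$ and $y$ continuous. The vector field is smooth in the state and bounded while $v$ stays away from zero. The solution is adapted and continuously differentiable in $w$, and it exists until $v$ reaches zero at a time $\theta(w)\le2w$. Thus Lemma 4.1 applies.

*Step 2: $y$ stays near one up to $\zeta$.* Let $r\le s\le\zeta$ with $s<\theta(w)$. Then $s-r\le2v_r$, so the Hölder bound, (4.3) and (B.3) give
$$|m_s-m_r|=O(v_r^\alpha).\tag{B.4}$$
Integrating $dy=k\,dm$ by parts,
$$y_s-1=k(w)(m_s-m_0)+\int_0^s(m_s-m_r)\,k'(v_r)\,\dot v_r\,dr.\tag{B.5}$$
Therefore
$$|y_s-1|=O\Big(\varepsilon w^{\gamma/2}+\varepsilon\int_0^wu^{\gamma/2-1}du\Big)=O(\varepsilon).$$

*Step 3: Dependence on $w$ up to $\zeta$.* Write $\partial$ for the derivative in $w$ at fixed $s$ and fixed path, and put $J=\partial v$. Initially $J=1$ and $\partial y=0$. Suppose that on $[0,s]$
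$$\tfrac12\le J\le2,\qquad |\partial y|\le1/v.\tag{B.6}$$
Then $\partial k=O(k/v)$, $\partial a=O(k)$ and $\partial b=O(k^2)=O(1/v)$. Since $a/v=O(k)$, (B.3) gives $\partial L=O(k)$ and $\partial D=O(k^2)$. Hence
$$\dot J=2D^{-3}\partial D=O(k^2),\qquad \partial m=-\tfrac12J-\partial L=O(1+k)=O(v^{\alpha-1}).$$
Because $\int_0^wk(u)^2du=O(\varepsilon^2)$, the first estimate gives $J=1+O(\varepsilon^2)$. Differentiating (B.5),
$$\begin{aligned}\partial y_s={}&k'(w)(m_s-m_0)\\&+k(w)(\partial m_s-\partial m_0)+\int_0^s(\partial m_s-\partial m_r)\,k'(v_r)\dot v_r\,dr\\&+\int_0^s(m_s-m_r)\big[k''(v_r)J_r\dot v_r+k'(v_r)\dot J_r\big]dr.\end{aligned}$$
By (B.4), the first line is $O(\varepsilon w^{\gamma/2-1})$. The second is $O(k(v_s)v_s^{\alpha-1})$, because $k(v_r)$ increases with $r$. In the third, the bracket is $O(\varepsilon v_r^{\gamma-5/2})$, so that line is $O(\varepsilon\int_{v_s}^wu^{\gamma/2-2}du)$. Altogether,
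$$\partial y_s=O(\varepsilon v_s^{\gamma/2-1})=O(\varepsilon/v_s).$$
For small $\varepsilon$, these estimates strictly improve (B.6). By continuity they hold throughout the first phase.

*Step 4: Dependence on $w$ after $\zeta$.* Now $k=\varepsilon v_*^{\gamma-1/2}/(\gamma+\frac12)$ is constant in $s$, with $k+k^2=O(1/v_*)$ and $a\le kv_*$. Step 3 gives
$$|\partial k|/k+|\partial y_*|+k|\partial m_*|=O(1/v_*).$$
While $\frac12\le J\le2$, one has $\partial a=O(k)$ and $\partial b=O(k^2)=O(1/v_*)$. Substitute
$$\partial m=-\tfrac12J-L_a\partial a-L_b\partial b-L_y\partial y$$
into
$$\partial y=\partial y_*+\frac{\partial k}{k}(y-y_*)+k(\partial m-\partial m_*).$$
Since $y_*=O(1)$, the result is $D\,\partial y=O((1+|y|)/v_*)$. The weighted bound on $L_{yy}$ in (B.3) now gives
$$\partial D=L_y\,\partial k+k\big(L_{ya}\partial a+L_{yb}\partial b+L_{yy}\partial y\big)=O(k^2).$$
The second phase lasts at most $2v_*$, and $k^2v_*=O(\varepsilon^2)$. By the same continuity argument, $J=1+O(\varepsilon^2)$ up to $\theta(w)$, however large the moves of $W$ after $\zeta$.

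*Step 5: The expiries are ordered.* The map $w\mapsto\theta(w)$ is continuous, as in Step 1 of the proof of Proposition 3. Set $v^w_s=0$ for $s\ge\theta(w)$. For fixed $s$, the map $w\mapsto v_s^w$ is continuous, and it has derivative $1+O(\varepsilon^2)$ wherever it is positive. Once positive, it therefore stays positive as $w$ increases. For $w<w'$ and $s<\theta(w)$, this gives
$$v_s^{w'}-v_s^w=(1+O(\varepsilon^2))(w'-w).$$
Letting $s\uparrow\theta(w)$ and using $\dot v=-1+O(\varepsilon^2)$,
$$v^{w'}_{\theta(w)}=(1+O(\varepsilon^2))(w'-w),\qquad \theta(w')-\theta(w)=(1+O(\varepsilon^2))(w'-w).\tag{B.7}$$
Both relations also hold at $w=0$, with $\theta(0)=0$. Apply Lemma A.3 to $\theta_T=\theta(\sigma^2T)$. Formula (4.1) with $h(b,y)=1+b+y^2$ gives (i), and (B.7) gives (ii).

*Step 6: Skewness.* On $\{\zeta=2\bar w\}$, every expiry remains in the first phase. There $y=1+O(\varepsilon)$, $b=O(\varepsilon^2)$ and $a^2/v=O(\varepsilon^2)$. Since $\ell_{yyy}(0,1)=-1$, (4.2) and (B.7) give, uniformly in $t$ and $\tau$,
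$$\mathrm{Skew}_t(\tau)=-(1+O(\varepsilon))\frac{a^3}{v^{3/2}}=-(1+O(\varepsilon))\Big(\frac{\varepsilon}{\gamma+1/2}\Big)^3(\sigma^2\tau)^H.$$
Choose $\varepsilon$ so that $\beta=\sigma^{2H}\varepsilon^3/(\gamma+\frac12)^3$. For small $\beta$, this proves (iii). □

### B.4 The Limit for Bounded Degree

**Proof of Proposition 6.**

*Step 1: No jumps.* The process $X$ is a supermartingale of class (D), since $\mathbb E_tX_{\bar T}\le X_t\le S_t$. Because it is an Itô semimartingale, its Doob-Meyer compensator is absolutely continuous. Thus $X+\frac12\int_0^\cdot V_s\,ds$ is a martingale for some $V\ge0$ in $L^1(dt\otimes d\mathbb Q)$. Take jointly measurable versions of all conditional expectations. Continuity of translation in $L^1$ gives
$$R_t(\tau):=\frac1\tau\,\mathbb E_t\int_t^{t+\tau}|V_s-V_t|\,ds\to0,\qquad SVS_t(\tau)\to V_t,$$
both in $L^1(dt\otimes d\mathbb Q)$.

Let $\Delta=X_{t+\tau}-X_t$. The martingale property gives $\tau\,SVS_t(\tau)=2\,\mathbb E_t[e^\Delta-1-\Delta]$, which is at least a positive constant times $\mathbb E_t\min(\Delta^2,1)$. By Lemma A.1(ii) and $g(x)\le\min(x^2,1)$,
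$$\tau^{-1}\mathbb E_tg(\Delta)\le C\,SVS_t(\tau)\min\{1,\tau\,SVS_t(\tau)\}.$$
The right side tends to zero in $L^1$ by uniform integrability, so Lemma A.2 excludes jumps in $(0,\bar T)$. The bound $\mathbb Eg(X_{\bar T}-X_t)\le C\,\mathbb E\int_t^{\bar T}V_s\,ds$ excludes a jump at $\bar T$. Hence $X$ is continuous, and Itô's formula gives $d\langle X\rangle=V\,dt$.

*Step 2: Skewness vanishes.* Apply Itô's formula on $[t,t+\tau]$ to the bounded process
$$s\mapsto\exp\Big(\frac{i\xi(X_s-X_t)}{\sqrt\tau}-\frac{\xi^2V_t(t+\tau-s)}{2\tau}\Big).$$
This gives
$$\Big|\mathbb E_te^{i\xi\Delta/\sqrt\tau}-e^{-\xi^2V_t/2}\Big|\le\frac{|\xi|\sqrt\tau}{2}\,SVS_t(\tau)+\frac{\xi^2}{2}R_t(\tau).$$
Every sequence $\tau_n\to0$ has a subsequence along which the right side tends to zero for all $\xi$, almost everywhere. Along it, the conditional laws of $\Delta/\sqrt\tau$ converge weakly to $N(0,V_t)$. These laws lie in $\mathcal H_N$, so their moments converge by Lemma A.1(iii). Skewness therefore tends to zero on $\{V_t>0\}$ along the subsequence, which proves convergence in measure. □
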